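# A SHORT PROOF OF STABILITY FOR RESIDUAL AND STRATIFIED BRANCHING PARTICLE FILTERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kouritzin's stability theorem concerns the residual branching particle filter with a bounded sensor function and a continuous, strictly positive noise density. It keeps the relative particle number, the weights and the average weight away from zero and infinity over any finite horizon. Given the observations, the probability of failure is exponentially small in the initial particle number $N$. These bounds are proved here, for arbitrary branching thresholds $a_n\le b_n$, by one pathwise estimate and one binomial tail bound. Under stratified branching, the same argument makes them hold surely for large $N$. The published statement also guarantees the lower bound on the particle number one step in advance. That clause is shown to be false in general. It is proved, together with the rest of the published statement, for non-random thresholds with $1>a_0\ge a_1\ge\cdots$ and $b_n\ge1$.

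2010 *Mathematics Subject Classification.* Primary 60G35; Secondary 60J80, 65C35.

*Key words and phrases.* Particle Filter, Branching Process, Stability, Stratification.

## 1. INTRODUCTION

Let the signal $\{X_n,\ n\ge0\}$ be a Markov chain on a complete, separable metric space $E$, with initial law $\pi_0$ and kernel $K$. It is observed through $Y_n=h(X_{n-1})+V_n$, where the $V_n$ are i.i.d. with density $g$ on $\mathbb R^d$ and independent of $X$. A particle filter approximates the conditional law of $X_n$ given $Y_1,\dots,Y_n$ by simulating copies of the signal and weighting them with the likelihood factors

$$\alpha_n(x)=\frac{g(Y_n-h(x))}{g(Y_n)}.$$

We write $P$ for the true probability and $Q$ for the reference probability, under which the $Y_n$ are i.i.d. with density $g$ and independent of $X$.

Throughout, as in the stability theorem of Kouritzin (2017b), *$h$ is bounded and $g$ is continuous and strictly positive*. The points $Y_n-h(x)$, $x\in E$, then lie in a compact ball. Hence there is a finite $\kappa_n\ge1$, depending on $Y_n$, such that

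$$1/\kappa_n\le\alpha_n(x)\le\kappa_n\qquad\forall x\in E. \tag{1.1}$$

This is the only property of the model that our bounds use.

### 1.1. Background.

The bootstrap filter of Gordon et al. (1993) has a fixed number of particles, as do its stratified and residual refinements by Kitagawa (1996) and Liu and Chen (1998). In the branching filters of Crisan and Lyons (1997) and Crisan et al. (1999) this number is random, so extinction and excessive growth have to be controlled.

Kouritzin (2017b) studies filters in which a particle branches only when its weight leaves a window around the average weight. Limit theorems for the residual version appear in Kouritzin (2015, 2017a), and Kouritzin and MacKay (2020) apply stratified versions to option pricing.

The closest earlier result is Theorem 2 of Kouritzin (2017b), from which we take the formulation in terms of nested events. Its proof is in an online supplement that we could not consult, so we make no line-by-line comparison. As we recall it, Kouritzin's approach to such bounds is an induction on time that applies Hoeffding's inequality to the particle number. We claim no novelty for the inductive outline. Exponential non-extinction bounds for other particle systems can be found in Del Moral (2004), and our binomial estimate is the method of Chernoff (1952).

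### 1.2. Motivation.

Let $\mathbb N_n$, $\mathbb L_n^i$ and $\mathbb A_n$ denote the particle number, the weights and the average weight at time $n$. For residual branching with thresholds $0\le a_n<b_n\le\infty$, Theorem 2 of Kouritzin (2017b) asserts the following.

**(S)** *There are $\epsilon_n>0$, $C_n>1$ and events $\mathbb D_n^N\in\sigma\{\mathbb N_l,\ l\le n\}$, decreasing in $n$, such that $Q^Y(\mathbb D_n^N)\ge1-2ne^{-\epsilon_nN}$ for all $N\ge1$, and such that on $\mathbb D_{n-1}^N$*

$$\frac1{C_n}\le\frac{\mathbb N_l}{N},\ \mathbb L_l^i,\ \mathbb A_l\le C_n\qquad\forall\, l\le n,\ i\le\mathbb N_l. \tag{1.2}$$

Our proof rests on one observation. If all relative weights are at least $p$, then every particle whose uniform random number is at most $p$ leaves an offspring, whatever the thresholds are. The next generation is therefore at least as large as a binomial variable built from the uniform numbers alone. Every other bound in (1.2) holds path by path.

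This removes the need to compute the expected particle number or to show concentration around it. The proof of Theorem 1 uses a single sequence of constants and no martingales, conditioning on the particle system, or outside results.

One inequality in (S) cannot be proved in the stated generality, because it is false. It is $\mathbb N_n\ge N/C_n$ *on $\mathbb D_{n-1}^N$*, and Proposition 1 gives a counterexample. Theorem 1 proves this inequality on $\mathbb D_n^N$ and proves every other assertion of (S) as stated. Theorem 2 proves (S) exactly as stated for a class of thresholds that includes all constant ones with $a<1\le b$.

### 1.3. Notation.

$\lfloor z\rfloor$ and $\lceil z\rceil$ are the floor and ceiling of $z$, and $\{z\}=z-\lfloor z\rfloor$.

$I(c)=[1/c,c]$ for $c\ge1$.

$\mathcal F_n^Y=\sigma\{Y_1,\dots,Y_n\}$, and $Q^Y=Q(\,\cdot\mid\mathcal F_\infty^Y)$ has expectation $E^Y$.

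Under $Q^Y$ the observations are treated as fixed, including in statements of measurability. Constants with index $n$ may depend on $Y_1,\dots,Y_n$ but never on $N$.

### 1.4. Layout.

Section 2 recalls the algorithms and states the results, and Section 3 summarizes them. Appendix A contains the short proof. Appendices B and C deal with the one-step-ahead clause.

## 2. BRANCHING PARTICLE FILTERS

The algorithms below are those of Kouritzin (2017b). The thresholds $0\le a_n\le b_n\le\infty$ may depend on the particle system unless we say otherwise.

**Initialize:** Draw $\mathbb X_0^1,\dots,\mathbb X_0^N$ independently from $\pi_0$. Set $\mathbb N_0=N$ and $\mathbb L_0^k=\mathbb A_0=1$.

**Repeat:** for $n=0,1,2,\dots$ do

1. Weight: For $k\le\mathbb N_n$ set
$$\widehat{\mathbb L}_{n+1}^k=\alpha_{n+1}(\mathbb X_n^k)\,\mathbb L_n^k,\qquad \mathbb A_{n+1}=\frac1N\sum_{j=1}^{\mathbb N_n}\widehat{\mathbb L}_{n+1}^j,\qquad w^k=\frac{\widehat{\mathbb L}_{n+1}^k}{\mathbb A_{n+1}}.$$
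2. Move: Move the particles independently according to $K$.
3. Keep: If $w^k\in(a_n,b_n)$, then particle $k$ has one offspring, of weight $\widehat{\mathbb L}_{n+1}^k$.
4. Branch: Otherwise, it has $\lfloor w^k\rfloor+1_{\mathbb U_{n+1}^k\le\{w^k\}}$ offspring, each of weight $\mathbb A_{n+1}$.
5. Relabel: The offspring, placed at their parents' new positions, form the system $(\mathbb X_{n+1}^i,\mathbb L_{n+1}^i)$, $i\le\mathbb N_{n+1}$.

We call $w^k$ the *relative weight* of particle $k$. An empty system stays empty. The variants differ in how the $\mathbb U_{n+1}^k$ are drawn.

### 2.1. Residual Branching Filter.

Here $\{\mathbb U_n^k\}_{n,k\ge1}$ is an array of independent $[0,1]$-uniform variables. It is independent of the signal, the observations and the randomness used to place and move particles. Entries that Step 4 does not need are ignored.

### 2.2. Combined Branching Filter.

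Suppose $M$ particles reach Step 4. One uniform variable is drawn from each interval $[\frac{j-1}M,\frac jM]$, $j=1,\dots,M$, and these variables are dealt to the $M$ particles in random order. The dynamic and effective particle filters of Kouritzin (2017b) are this scheme with adaptive thresholds.

### 2.3. Stability and Particle Control.

Define

$$C_0=2,\qquad C_{n+1}=2\kappa_{n+1}^2C_n^4,\qquad \epsilon_n=\frac1{4C_n},$$

$$\mathbb D_n^N=\{\mathbb N_l\ge N/C_l\ \ \forall\, l\le n\},\qquad \mathbb D_{-1}^N=\Omega.$$

The $C_n$ increase. The events $\mathbb D_n^N$ decrease in $n$ and belong to $\sigma\{\mathbb N_l,\ l\le n\}$.

**Theorem 1.** *Suppose $h$ is bounded, $g$ is continuous and strictly positive, and residual branching is used with any thresholds. Then, for all $n\ge0$ and $N\ge1$,*

$$Q^Y(\mathbb D_n^N)\ge1-ne^{-\epsilon_nN}.$$

*All inequalities in (1.2) hold on $\mathbb D_n^N$. All of them except possibly $\mathbb N_n\ge N/C_n$ hold already on $\mathbb D_{n-1}^N$.*

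Up to time $n$, the particle system is a function of $Y_1,\dots,Y_n$ and of simulation randomness that is independent of $(X,Y)$ under both $P$ and $Q$. Its conditional law given these observations is therefore the same under both measures. This yields Corollary 1 of Kouritzin (2017b), with no change to its statement beyond a smaller prefactor.

**Corollary 1.** *Under the conditions of Theorem 1, the event (1.2) has probability at least $1-ne^{-\epsilon_nN}$ under both $Q^Y$ and $P(\,\cdot\mid\mathcal F_n^Y)$.*

The same proof covers the stratified filters, which (S) does not address.

**Corollary 2.** *Suppose $h$ is bounded, $g$ is continuous and strictly positive, and combined branching is used with any thresholds. If $N\ge C_n$, then (1.2) holds surely.*

**Remark 1.** *Dependence of $C_n$ on the observations is unavoidable: in the model of Appendix B, $\mathbb A_1$ grows without bound as $Y_1\to\infty$. Like (S), our results concern a fixed horizon, and we have not tried to slow the growth of $C_n$ in $n$.*

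**Remark 2.** *Theorem 1 and Corollary 2 are proved in Appendix A.*

### 2.4. Looking One Step Ahead.

The inequality excepted in Theorem 1 can fail under every admissible choice of events and constants.

**Proposition 1.** *There are a model with bounded $h$ and Gaussian $g$, non-random thresholds $(a_n,b_n)=(1/r_n,r_n)$ with $1<r_n<\infty$, and a set of observation records of positive probability on which residual branching has the following property. If the events $D^N$ are determined by the system up to time $1$ and $Q^Y(D^N)\to1$, then*

$$Q^Y(D^N\cap\{\mathbb N_2=0\})>0\quad\text{for all large }N.$$

*In particular, (S) fails at $n=2$.*

In this example the lower threshold rises from one step to the next. The inequality is restored if the lower threshold starts below $1$ and never rises.

**Theorem 2.** *Suppose $h$ is bounded, $g$ is continuous and strictly positive, and residual branching is used with non-random thresholds satisfying $1>a_0\ge a_1\ge\cdots\ge0$ and $b_n\ge1$. Then (S) holds as stated.*

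**Remark 3.** *Theorem 2 includes the constant windows $(1/r,r)$, $r>1$, used for residual branching in the experiments of Kouritzin (2017b). Proposition 1 and Theorem 2 are proved in Appendices B and C.*

## 3. CONCLUSIONS

For bounded $h$ and continuous, strictly positive $g$, we have shown the following.

1. Finite-horizon stability of residual branching follows from (1.1) and one binomial tail bound, for all thresholds.
2. With stratification, the bounds up to time $n$ hold surely once $N\ge C_n$.
3. For residual branching, the lower bound on $\mathbb N_n$ cannot in general be guaranteed at time $n-1$. It can be under the threshold conditions of Theorem 2.

## 4. APPENDIX A: PROOF OF THEOREM 1

*Pathwise bounds.* We show by induction that

$$\mathbb N_n/N\le C_n\quad\text{and}\quad\mathbb L_n^i,\ \mathbb A_n\in I(C_n)\qquad\text{on }\mathbb D_{n-1}^N. \tag{A.1}$$

This is clear for $n=0$. Assume it for $n$, and put $C=C_n$, $\kappa=\kappa_{n+1}$ and $p=1/(\kappa^2C^3)$.

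On $\mathbb D_n^N$, the ratio $\mathbb N_n/N$ and all the $\mathbb L_n^k$ lie in $I(C)$. Since $\mathbb A_{n+1}$ is $\mathbb N_n/N$ times the arithmetic mean of the $\widehat{\mathbb L}_{n+1}^k$, (1.1) gives in turn

$$\widehat{\mathbb L}_{n+1}^k\in I(\kappa C),\qquad \mathbb A_{n+1}\in I(\kappa C^2),\qquad p\le w^k\le1/p. \tag{A.2}$$

Each new weight is $\mathbb A_{n+1}$ or some $\widehat{\mathbb L}_{n+1}^k$, and these all lie in $I(C_{n+1})$. Each particle has at most $1+w^k\le2/p$ offspring, so $\mathbb N_{n+1}/N\le2C/p=C_{n+1}$. This proves (A.1).

Since the $C_n$ increase and the $\mathbb D_n^N$ decrease, the claims about (1.2) follow from (A.1) and the definition of $\mathbb D_n^N$.

*Probability bound.* On $\mathbb D_n^N$, a particle $k$ with $\mathbb U_{n+1}^k\le p$ has an offspring. This is clear if it is kept or if $w^k\ge1$, and otherwise $\mathbb U_{n+1}^k\le p\le w^k=\{w^k\}$. Also, at least $m=\lceil N/C\rceil$ particles are present. Hence

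$$\mathbb N_{n+1}\ge B:=\#\{k\le m:\ \mathbb U_{n+1}^k\le p\}\qquad\text{on }\mathbb D_n^N.$$

Under $Q^Y$, the variable $B$ is binomial$(m,p)$. With $x=N/C_{n+1}$ we have $mp\ge2x$, so Markov's inequality gives

$$Q^Y(\mathbb D_n^N\setminus\mathbb D_{n+1}^N)\le Q^Y(B<x)\le2^xE^Y[2^{-B}]=2^x\Big(1-\frac p2\Big)^m\le\Big(\frac2e\Big)^x\le e^{-\epsilon_{n+1}N}. \tag{A.3}$$

The last step uses $1-\ln2>1/4$. Since $\mathbb D_0^N=\Omega$ and the $\epsilon_n$ decrease, summing (A.3) over the first $n$ steps completes the proof. $\square$

*Proof of Corollary 2.* The pathwise bounds did not use the law of the $\mathbb U_{n+1}^k$, so they still hold. If $M$ particles reach Step 4, then at least $\lfloor pM\rfloor$ of their stratified variables are at most $p$. Thus, on $\mathbb D_n^N$,

$$\mathbb N_{n+1}\ge\mathbb N_n-M+\lfloor pM\rfloor\ge\lfloor p\,\mathbb N_n\rfloor\ge\lfloor2x\rfloor.$$

When $N\ge C_{n+1}$ we have $x\ge1$, so $\lfloor 2x\rfloor\ge x$ and $\mathbb D_{n+1}^N=\mathbb D_n^N$. It follows that $\mathbb D_n^N=\Omega$ whenever $N\ge C_n$. $\square$

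## 5. APPENDIX B: PROOF OF PROPOSITION 1

Let the signal be constant in time on $E=\{0,1\}$, with $\pi_0(\{1\})=1/7$. Take $h(x)=x$, $g$ standard normal, $r_0=3$ and $r_n=5/4$ for $n\ge1$. Then $\alpha_n(0)=1$ and $\alpha_n(1)=e^{Y_n-1/2}$.

Write $s=\alpha_1(1)$ and $t=\alpha_2(1)$. Let $qN$ and $zN$ be the numbers of particles in state $1$ at times $0$ and $1$. Consider $(q,s,t,z)$ near the point $(\frac17,8,\frac12,\frac47)$.

*First step.* At this point $\mathbb A_1=1-q+qs=2$, so the relative weights are $1/2$ in state $0$ and $4$ in state $1$. The window is $(1/3,3)$. For all $(q,s)$ nearby, the particles in state $0$ are therefore kept with weight $1$, while those in state $1$ branch and their offspring get weight $\mathbb A_1$.

*Second step.* The values of $\widehat{\mathbb L}_2^k$ are then $1$ and $t\mathbb A_1$, and $\mathbb A_2=1-q+zt\mathbb A_1$. At the chosen point both relative weights equal $7/10$. By continuity, both are below $a_1=4/5$ throughout a neighbourhood $W$ of that point.

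Now fix $(s,t)$ in a small open neighbourhood of $(8,\frac12)$. Such observation records have positive probability. The law of large numbers gives $q\to1/7$ in $Q^Y$-probability. Given the initial positions, the offspring numbers are independent with variances at most $1/4$, so Chebyshev's inequality gives $z-qs/\mathbb A_1\to0$ in probability. Hence $z\to s/(6+s)$, which equals $4/7$ at $s=8$.

If the neighbourhood of $(8,\frac12)$ is small enough, the event $G^N=\{(q,s,t,z)\in W\}$ therefore satisfies $Q^Y(G^N)\to1$. This event is determined by the system up to time $1$. On it, every particle branches at the second step and, independently of the others, has no offspring with probability at least $1/5$. Consequently

$$Q^Y(D^N\cap\{\mathbb N_2=0\})\ge E^Y\big[5^{-\mathbb N_1}1_{D^N\cap G^N}\big]>0$$

for all large $N$. Taking $D^N$ to be the event $\mathbb D_1^N$ of (S) contradicts (1.2) with $n=2$. $\square$

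## 6. APPENDIX C: PROOF OF THEOREM 2

We use the inequality of Hoeffding (1963, Theorem 2) in the following form. If $\xi_1,\dots,\xi_m$ are independent and each takes values in an interval of length one, then their sum exceeds its mean by $u>0$ or more with probability at most $e^{-2u^2/m}$.

Put $\theta=(1-a_0)/2\in(0,\frac12]$ and $S_n=N-a_n\mathbb N_n$. We verify (S) with

$$\widetilde{\mathbb D}_n^N=\mathbb D_n^N\cap\{S_l\ge\theta^{l+1}N\ \ \forall\, l\le n\},\qquad \widetilde C_n=\theta^{-n}C_n,\qquad \widetilde\epsilon_n=\theta^{2n+2}\epsilon_n.$$

These events decrease in $n$ and belong to $\sigma\{\mathbb N_l,\ l\le n\}$. We have $\widetilde{\mathbb D}_{-1}^N=\widetilde{\mathbb D}_0^N=\Omega$, because $S_0=2\theta N$.

Work on $\widetilde{\mathbb D}_n^N$ with $n\ge0$. The relative weights sum to $N$, so

$$S_n=\sum_{k=1}^{\mathbb N_n}(w^k-a_n). \tag{C.1}$$

*The missing inequality.* A particle with $w^k>a_n$ surely has an offspring, since either it is kept or $w^k\ge b_n\ge1$. Only these particles contribute positively to (C.1), and by (A.2) each contributes at most $1/p\le C_{n+1}$. Hence

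$$\mathbb N_{n+1}\ge S_n/C_{n+1}\ge N/\widetilde C_{n+1}.$$

Theorem 1 supplies the other inequalities in (1.2).

*Probability bound.* Given the system up to time $n$, the offspring numbers are independent and each lies in an interval of length one. The mean for particle $k$ is $1$ if it is kept and $w^k$ otherwise. In both cases it is at most $1+w^k-a_n$. By (C.1), the conditional mean of $\mathbb N_{n+1}$ is thus at most $\mathbb N_n+S_n$.

Since $\mathbb N_n\le C_nN$, Hoeffding's inequality gives

$$\mathbb N_{n+1}\le\mathbb N_n+S_n+\theta^{n+2}N,$$

except with conditional probability at most $\exp(-2\theta^{2n+4}N/C_n)\le e^{-\widetilde\epsilon_{n+1}N}$. When this bound holds, $a_{n+1}\le a_n\le1-2\theta$ gives

$$S_{n+1}\ge N-a_n\mathbb N_{n+1}\ge(1-a_n)S_n-\theta^{n+2}N\ge\theta^{n+2}N.$$

Together with (A.3), this shows that $Q^Y(\widetilde{\mathbb D}_n^N\setminus\widetilde{\mathbb D}_{n+1}^N)\le2e^{-\widetilde\epsilon_{n+1}N}$. The $\widetilde\epsilon_n$ decrease, so summation yields $Q^Y(\widetilde{\mathbb D}_n^N)\ge1-2ne^{-\widetilde\epsilon_nN}$. $\square$
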